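# Second-Order Saturation of the LS-CDE Kernel Model under Arbitrary Input Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least-squares conditional density estimation (LS-CDE) outputs a renormalized non-negative combination of Gaussian kernels that are centered at the samples and share one width. However, its convergence theory concerns a different, function-space estimator. In this paper, we determine the rate that the kernel model itself can attain when the variables are bounded and the input distribution is otherwise unrestricted. We construct a single distribution, with an infinitely differentiable conditional density and a positive but unbounded input density, on which every choice of coefficients and width has $L_2$ error at least $n^{-2/(4+d)-o(1)}$, where $d$ is the total dimension. This exponent is sharp. For $s$-Hölder conditional densities that extend non-negatively beyond the input domain, the best worst-case rate within the model is $n^{-s'/(2s'+d)}$ with $s'=\min(s,2)$, up to logarithmic factors. Without the non-negative extension, $s'=\min(s,1)$. Without renormalization, the model is inconsistent for a singular input distribution.

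**Keywords**

Conditional density estimation, direct density ratio estimation, Gaussian kernel model, saturation, minimax rate

## 1 Introduction

A conditional density is the ratio $p(x,y)/p(x)$. One attraction of estimating this ratio directly is that the input density $p(x)$ may be very irregular without affecting the rate of convergence.

Sugiyama et al. [14] proposed *least-squares conditional density estimation* (LS-CDE) along this line. They gave a convergence rate for a penalized estimator over a function class, with no smoothness condition on $p(x)$. For scalar input and output, they concluded that smoothness beyond order two allows their method to improve on the $n^{-1/3}$ rate of kernel smoothing [10].

The implemented method is different. It fits Gaussian kernels of a common width centered at the samples, rounds negative coefficients up to zero, and renormalizes the result. The authors noted a gap between theory and procedure, and proposed to study the regularizer in order to close it.

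In this paper, we show that no regularizer, loss function, or model selection rule can close this gap. The obstacle is the set of functions that the procedure can output. We exhibit a smooth example on which this set contains nothing closer to the truth than $n^{-2/(4+d)-o(1)}$. For scalar input and output, this is $n^{-1/3-o(1)}$.

The mechanism is specific to conditional densities. A kernel of width $\sigma$ cannot follow the dependence on $x$ inside an isolated input cluster much narrower than $\sigma^2$. On the other hand, a sparsely sampled region requires $\sigma$ to be large.

We also prove that second order is always attainable, provided that the conditional density has a non-negative twice differentiable extension. The input distribution can be arbitrary. This is the harder direction, because the coefficients must be non-negative and cannot depend on the test input.

Section 2 formulates the problem and states the results, and Section 3 relates them to earlier work. Sections 4 and 5 prove the lower and upper bounds. Section 6 concludes.

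## 2 Limits of the Gaussian Kernel Model

In this section, we define the model and state what it can achieve.

### 2.1 Problem Formulation

Let $\mathcal D_{\mathrm X}=[0,1]^{d_{\mathrm X}}$ and $d=d_{\mathrm X}+d_{\mathrm Y}$. We observe i.i.d. pairs $\{(x_i,y_i)\}_{i=1}^n$. The input follows a distribution $P$ on $\mathcal D_{\mathrm X}$, and the output has conditional density $r(x,\cdot)$ on $\mathbb R^{d_{\mathrm Y}}$. As in [14], error is measured by

$$\|g\|_P^2:=\iint g(x,y)^2\,\mathrm dy\,\mathrm dP(x).$$

A function on $\mathbb R^d$ is *$(s,M)$-Hölder* if its derivatives up to order $m=\lceil s\rceil-1$ are bounded by $M$, and those of order $m$ are $(s-m)$-Hölder continuous with constant $M$. We consider two classes.

- $\mathcal R_1(s,M)$ consists of the $(s,M)$-Hölder functions $r$ that vanish for $y\notin[0,1]^{d_{\mathrm Y}}$ and such that $r(x,\cdot)$ is a probability density for every $x\in\mathcal D_{\mathrm X}$.
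- $\mathcal R_2(s,M)$ consists of the members of $\mathcal R_1(s,M)$ that are non-negative on all of $\mathbb R^d$.

Thus $\mathcal R_1$ allows $r$ to decrease linearly to zero at the boundary of $\mathcal D_{\mathrm X}$, whereas $\mathcal R_2$ does not.

Below, $c$ and $C$ are positive constants depending only on $d_{\mathrm X},d_{\mathrm Y},s,M$. We write $U_B$ for the uniform distribution on $B$, and $x^{(1)}$ for the first coordinate of $x$.

### 2.2 Gaussian Kernel Model

Let $k_\sigma(x)=\exp(-|x|^2/2\sigma^2)$, and let $\varphi_\sigma$ be the $N(0,\sigma^2I)$ density on $\mathbb R^{d_{\mathrm Y}}$. For a non-zero vector $\alpha\ge0$ and a width $\sigma>0$, put

$$N_\alpha(x,y):=\sum_{i=1}^n\alpha_i k_\sigma(x-x_i)\varphi_\sigma(y-y_i),\qquad q_\alpha(y|x):=\frac{N_\alpha(x,y)}{\int N_\alpha(x,y')\,\mathrm dy'}.\tag{1}$$

Let $\mathcal M_n$ be the set of all such $q_\alpha$, over all $\alpha$ and $\sigma$. By Eqs.(7)–(9) of [14], the LS-CDE solution belongs to $\mathcal M_n$, whatever centers and tuning parameters are chosen. So do its sign-constrained and semi-supervised variants, as long as the centers are labeled samples.

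### 2.3 Convergence Analysis

The first result holds even for an oracle that knows the truth.

**Theorem 1** *There exist a conditional density $r$, belonging for every $s$ to $\mathcal R_2(s,M)$ with some $M=M(s)$, and a distribution $P$ with a positive density, such that almost surely, for all large $n$,*

$$\inf_{q\in\mathcal M_n}\|q-r\|_P^2\ \ge\ n^{-4/(4+d)}\exp\{-2(\log n)^{2/3}\}.$$

On the same distribution, unrestricted estimators attain squared error $\mathcal O(n^{-1+\eta})$ for any $\eta>0$ (see Lemma 3). The next result gives the exact worst-case exponent.

**Theorem 2** *Let $j\in\{1,2\}$, $s>0$, and $s'=\min(s,j)$. Let $M$ exceed a constant depending on $s$ and the dimensions. Then, for all large $n$,*

$$c\,n^{-\frac{2s'}{2s'+d}}\ \le\ \inf_{\widehat q}\ \sup_{P}\ \sup_{r\in\mathcal R_j(s,M)}\mathbb E\|\widehat q-r\|_P^2\ \le\ C(\log n)^{C}\,n^{-\frac{2s'}{2s'+d}}.$$

*The infimum is over estimators with values in $\mathcal M_n$, and $P$ ranges over all distributions on $\mathcal D_{\mathrm X}$. The lower bound remains true if $P$ is required to have a positive density.*

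The estimator behind the upper bound uses $s$ and $M$ but not $P$. It is not the LS-CDE algorithm, and we make no claim about its computational cost.

The renormalization in Eq.(1) may look like a cosmetic final step. In fact, the upper bound is impossible without it.

**Theorem 3** *Let $P$ be the Cantor distribution on the first coordinate axis, which has no density. Let $r(x,y)=b(y)$ for a smooth density $b$ supported in $[0,1]^{d_{\mathrm Y}}$. Then there is $c>0$ such that, almost surely, $\|N_\alpha-r\|_P\ge c$ for all $n$, $\sigma$, and $\alpha\ge0$.*

## 3 Discussions

In this section, we compare these results with the closest work known to us.

### 3.1 Estimators with Signed Coefficients

Theorem 1 of [14] and the regularization schemes of Germain [5] give rates for function-space estimators. Holzmann and Meister [9] attain optimal rates of every order for density ratios by local polynomials, under a local lower bound on the denominator. These estimators are not confined to $\mathcal M_n$, so our lower bounds do not contradict their analyses.

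### 3.2 Weighted Kernel Smoothers

Equal coefficients in Eq.(1) give the usual kernel estimator [10]. Its distribution-free analysis is of first order (cf. [7]). Hall and Presnell [8] remove the first-order bias with non-negative weights, but recompute them at each test input. Yoon et al. [17] use fixed sample weights to reduce the bias of a ratio of kernel estimators, assuming that both densities are smooth. Theorem 2 obtains second order with fixed coefficients and no regularity of $P$.

### 3.3 Approximation with Non-negative Coefficients

Gaussian mixtures with freely placed centers adapt to any smoothness under regularity conditions [12, 13]. For unconditional densities, Turner et al. [16] obtain nearly optimal rates of every order with non-negative weights on the samples and a specially designed kernel.

De Boor and Daniel [2] showed that non-negative B-spline coefficients can limit uniform approximation to second order. Their phenomenon concerns targets that touch zero. Our example uses zeros of $r$ for another purpose: they stop an input cluster from borrowing kernels centered elsewhere.

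## 4 Proofs of the Lower Bounds

In this section, we prove Theorems 1 and 3 and the lower bound in Theorem 2.

### 4.1 Thin Blocks and Sparse Blocks

Write $q\in\mathcal M_n$ as

$$q(y|x)=\sum_i w_i(x)\varphi_\sigma(y-y_i),\qquad w_i(x)\propto\alpha_ik_\sigma(x-x_i),\qquad\sum_i w_i(x)=1.$$

Put $\mathrm{err}(x)=\|q(\cdot|x)-r(x,\cdot)\|_2$ and $r(A|x)=\int_Ar(x,y)\,\mathrm dy$.

A *block* consists of a cube $B=a+[0,t]^{d_{\mathrm X}}\subset\mathcal D_{\mathrm X}$, an interval $I^+\subset[0,1]$, and numbers $\pi,h\in(0,1]$ and $\kappa\in\{0,1\}$. Let $I$ be the middle third of $I^+$, and put

$$S=I\times[0,1]^{d_{\mathrm Y}-1},\qquad S^+=I^+\times[0,1]^{d_{\mathrm Y}-1}.$$

Split $S$ into halves $S'$ and $S''$ along its first coordinate. We require that $\pi U_B\le P|_B\le2\pi U_B$ and that, for $x\in B$,

$$r(S'|x)=h(\kappa+x^{(1)}-a^{(1)}),\qquad r(S''|x)=h,\qquad r(S^+\setminus S|x)=0.$$

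A sample is *near* if $y_i^{(1)}\in I^+$. The block is *isolated* if every near sample has $x_i\in B$. Let $q_0$ be the part of the sum defining $q$ that comes from near samples.

If sample $i$ is not near, shifting $S$ by $|I|$ toward $y_i^{(1)}$ increases its mass under $\varphi_\sigma(\cdot-y_i)$. The shifted set lies in $S^+\setminus S$, up to a null set. Hence, for $x\in B$, these samples together put mass at most $q(S^+\setminus S|x)\le\mathrm{err}(x)$ on $S$. Therefore

$$|q_0(A|x)-r(A|x)|\le2\,\mathrm{err}(x)\qquad(x\in B,\ A\subset S).\tag{2}$$

**Lemma 1** *If the block is isolated and $\sigma^2>3d_{\mathrm X}t(\kappa+t)$, then $\|q-r\|_P^2\ge c\pi h^2t^2$.*

*Proof.* Suppose that $x,x'\in B$ satisfy $x^{(1)}-a^{(1)}\le t/4$ and $x'^{(1)}-a^{(1)}\ge3t/4$, and that both have error at most $ht/80$. Let $F(x)=q_0(S'|x)/q_0(S''|x)$. Eq.(2) gives

$$F(x)\le\frac{\kappa+t/4+t/40}{1-t/40}\le\kappa+\frac t3,\qquad F(x')\ge\frac{\kappa+3t/4-t/40}{1+t/40}\ge\kappa+\frac{2t}3.$$

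Thus $\log\{F(x')/F(x)\}\ge t/\{3(\kappa+t)\}$.

The normalizer of the $w_i$ cancels in $F$. By isolation, $|\log\{k_\sigma(x'-x_i)/k_\sigma(x-x_i)\}|\le d_{\mathrm X}t^2/2\sigma^2$ for every near sample. Hence $\log\{F(x')/F(x)\}\le d_{\mathrm X}t^2/\sigma^2$, a contradiction. So the error exceeds $ht/80$ throughout one of the two outer quarters of $B$. ∎

**Lemma 2** *Let $r\le M$ and $\sigma_0\ge1/n$. There is $c_0>0$ with the following property. If*

$$n\pi\sigma_0^d+\sigma_0^{d_{\mathrm Y}}\log n\le c_0(th)^{2d},\tag{3}$$

*then, outside an event of probability $n^{-2}$, isolation implies $\|q-r\|_P^2\ge\pi h^2/32$ for every $q\in\mathcal M_n$ with $\sigma\le\sigma_0$.*

*Proof.* We first show that no choice of $\alpha$ can spread the weights $w_i(x)$ widely. Let $\bar u(x)=\sum_iw_i(x)x_i$. Differentiation gives

$$V(x):=\sum_iw_i(x)|x_i-\bar u(x)|^2=\sigma^2\,\mathrm{div}\,\bar u(x).$$

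Since $\bar u$ takes values in $\mathcal D_{\mathrm X}$, the average of $V$ over $B$ is at most $d_{\mathrm X}\sigma^2/t$. Hence $V(x)\le2d_{\mathrm X}\sigma^2/t$ on at least half of $B$. Fix such an $x$, and put

$$R=\sigma_0\sqrt{16d_{\mathrm X}/(th)},\qquad R'=\sigma_0\sqrt{8d_{\mathrm Y}/h}.$$

By Chebyshev's inequality, samples with $|x_i-\bar u(x)|>R$ have total weight at most $h/8$. Likewise, each $\varphi_\sigma(\cdot-y_i)$ has mass at most $h/8$ outside the ball of radius $R'$ about $y_i$.

Apply Chernoff's bound on a grid of mesh $R$. With probability at least $1-n^{-2}$, every ball of radius $R$ contains at most $C\{n\pi(R/t)^{d_{\mathrm X}}+\log n\}$ inputs from $B$.

Let $A$ be the union of the $R'$-balls about the outputs of the near samples with $|x_i-\bar u(x)|\le R$. By isolation and Eq.(3), $A$ has volume at most $h/4M$ when $c_0$ is small. Then $r(S\setminus A|x)\ge3h/4$, while $q_0(S\setminus A|x)\le h/4$. Eq.(2) gives $\mathrm{err}(x)\ge h/4$. ∎

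Both examples below have the form

$$r(x,y)=b_0(y)+\sum_mh_m\chi_m(x^{(1)})\Big\{(\kappa_m+x^{(1)}-a_m^{(1)})\big(b_m'(y)-b_0(y)\big)+b_m''(y)-b_0(y)\Big\}.\tag{4}$$

Here the $\chi_m$ are smooth cutoffs with values in $[0,1]$ and disjoint supports, and $\chi_m=1$ on the projection of $B_m$. The smooth densities $b_m'$ and $b_m''$ are supported in $S_m'$ and $S_m''$. The smooth density $b_0$ is supported in $[3/4,1]\times[0,1]^{d_{\mathrm Y}-1}$.

### 4.2 Proof of Theorem 1

For $m\ge m_0$, with $m_0$ large, let $I_m^+=[\frac1{m+1},\frac1m]$, $\kappa_m=1$, and $h_m=e^{-\sqrt m}$. Let $\chi_m$ be supported in the interior of $I_m^+$ and equal to one on its middle half. Take $\chi_m,b_m',b_m''$ to be rescaled copies of fixed functions. Let $a_m$ have the midpoint of $I_m^+$ as its first coordinate and zero elsewhere. Set

$$(t_m,\pi_m)=\begin{cases}(e^{-m},\,m^{-2})&m\text{ even},\\(m^{-3},\,e^{-2m})&m\text{ odd}.\end{cases}$$

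Derivatives of order $l$ of the $m$-th term in Eq.(4) are $\mathcal O(h_mm^{2l+2})$. So $r$ is non-negative and smooth, with bounded derivatives of all orders. Let

$$P=\Big(1-\sum_m\pi_m\Big)P_0+\sum_m\pi_mU_{B_m},$$

where $P_0$ has density proportional to $\exp\{-1/(x^{(1)})^2\}$ on $\mathcal D_{\mathrm X}$. Each $m$ defines a block. A near sample for block $m$ has $x_i^{(1)}\in I_m^+$ almost surely, so isolation fails with probability at most $Cne^{-m^2}$.

Given $n$, choose an even $m$ and an odd $m'$ with

$$t_m\asymp n^{-2/(4+d)},\qquad\pi_{m'}\asymp n^{-4/(4+d)}e^{-(\log n)^{2/3}}.$$

Both indices are of order $\log n$. Hence $h_m,\pi_m,h_{m'},t_{m'}\ge e^{-C\sqrt{\log n}}$.

Put $\sigma_0^2=3d_{\mathrm X}t_m(1+t_m)$. Then $n\pi_{m'}\sigma_0^d\asymp e^{-(\log n)^{2/3}}$, so block $m'$ satisfies Eq.(3) for large $n$. Apply Lemma 1 to block $m$ when $\sigma>\sigma_0$, and Lemma 2 to block $m'$ when $\sigma\le\sigma_0$. Either way we obtain the stated bound. The failure probabilities are summable in $n$, so the Borel–Cantelli lemma completes the proof. ∎

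Lemmas 1 and 2 hold with other constants if each coordinate has its own width within a fixed factor of $\sigma$. In this example the empirical variances converge to positive limits. Theorem 1 therefore also holds after the standardization used in [14].

### 4.3 The Lower Bound in Theorem 2

Suppose that $s\ge j$. Use Eq.(4) with $h_1=h_2=1/4$ and the following two blocks.

| $m$ | $B_m$ | $I_m^+$ | $\kappa_m$ | $\chi_m=1$ on | support of $\chi_m$ in |
|---|---|---|---|---|---|
| 1 | $[0,t]^{d_{\mathrm X}}$ | $[0,1/4]$ | $j-1$ | $[0,1/8]$ | $(-1/4,1/4)$ |
| 2 | $[1/2,1]^{d_{\mathrm X}}$ | $[1/4,1/2]$ | $1$ | $[1/2,1]$ | $(1/4,5/4)$ |

This $r$ does not depend on $t$, and it lies in $\mathcal R_j(s,M)$ for large $M$. Let $t=n^{-j/(2j+d)}$, $\pi=c_1t^2$, and

$$P=(1-\pi-n^{-3})U_{B_1}+\pi U_{B_2}+n^{-3}U_{\mathcal D_{\mathrm X}}.$$

Both blocks are isolated with probability at least $1-n^{-2}$. With $\sigma_0^2=3d_{\mathrm X}t(j-1+t)$, we have $\sigma_0\asymp n^{-1/(2j+d)}$ and $n\pi\sigma_0^d\asymp c_1$. So block 2 satisfies Eq.(3) for small $c_1$. Lemmas 1 and 2 now give $\inf_{q\in\mathcal M_n}\|q-r\|_P^2\ge ct^2$ with probability at least $1-2n^{-2}$.

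For $s<j$, the bound is the classical one for all estimators. Take $P$ uniform and $\sigma=n^{-1/(2s+d)}$. Perturb a fixed smooth density $b(y)$ by $\asymp\sigma^{-d}$ disjoint bumps of width $\sigma$ and height $\pm c\sigma^s$, placed where $b\ge1$, each integrating to zero in $y$. Assouad's lemma [15, Theorem 2.12] gives risk at least $c\sigma^{2s}$. ∎

### 4.4 Proof of Theorem 3

Put $G(x)=\int_{[0,1]^{d_{\mathrm Y}}}N_\alpha(x,y)\,\mathrm dy$ and $\mathrm{err}(x)=\|N_\alpha(x,\cdot)-b\|_2$, so that $|G-1|\le\mathrm{err}$. Then $G=k_\sigma*\mu$ for a non-negative measure $\mu$ on the Cantor set.

If $\sigma\ge1$, shifting the output cube by one unit along its first axis changes each Gaussian mass by a factor at least $e^{-2}$. Since $b$ vanishes on the shifted cube, $G\le e^2\,\mathrm{err}$. Hence $\mathrm{err}\ge1/(1+e^2)$.

Now suppose that $\eta=\|G-1\|_{L_2(P)}\to0$ along a sequence of such functions with $\sigma<1$. Rescale by $3^m$ so that $\sigma\in[1,3)$. The level-$m$ Cantor intervals then have unit length. Let $\eta_I^2$ be the conditional mean of $(G-1)^2$ on such an interval $I$. Averaging over $I$ shows that some $I$ satisfies

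$$\sum_{I'}e^{-\mathrm{dist}(I,I')}\eta_{I'}^2\le C\eta^2.$$

Translate this $I$ to $[0,1]$. We have $\mu(I')\le C(1+\eta_{I'})\le Ce^{\mathrm{dist}(I,I')/2}$. Along a subsequence, therefore, $\sigma$ converges, $\mu$ converges vaguely, and $G$ converges locally uniformly.

The limit $k_\sigma*\mu$ is entire and equals one on the Cantor set, so it equals one everywhere. By uniqueness of Laplace transforms, the limiting $\mu$ is a positive multiple of Lebesgue measure. But it gives no mass to $(1/3,2/3)$, a contradiction. ∎

## 5 Proof of the Upper Bound

In this section, we construct good coefficients using the truth, and then show how to choose equally good ones from the data.

### 5.1 Two Standard Estimators

Write $q_{\mathbf 1}$ for the member of $\mathcal M_n$ with equal coefficients.

**Lemma 3** *Let $r\in\mathcal R_1(s,M)$, and let $P$ be arbitrary.*

*(a) There is an estimator $\widetilde r\in\mathcal R_1(s,M)$ with $\mathbb E\|\widetilde r-r\|_P^2\le Cn^{-2s/(2s+d)}$.*

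*(b) If $s\le1$ and $\sigma\le1$, then for every Borel set $A$,*

$$\mathbb E\int_A\|q_{\mathbf 1}(\cdot|x)-r(x,\cdot)\|_2^2\,\mathrm dP\le C(\sigma^2\log n)^sP(A)+\frac C{n\sigma^d}.$$

*Proof.* (a) The class has a uniform $\epsilon$-net on $[0,1]^d$ of log-cardinality at most $C\epsilon^{-d/s}$ [11]. Minimize the sample mean of $\frac12\int g(x,v)^2\,\mathrm dv-g(x,y)$ over $g$ in the net. The excess loss over $r$ is bounded, has mean $\frac12\|g-r\|_P^2$, and has second moment at most $C\|g-r\|_P^2$. Bernstein's inequality and a union bound give risk at most $C(\epsilon^2+\epsilon^{-d/s}/n)$. Take $\epsilon=n^{-s/(2s+d)}$.

(b) Partition the input space into cubes $Q$ of side $\sigma$, and let $n_Q$ count the inputs in $Q$. For $x\in Q$, the integrated variance given the inputs is at most

$$C\sigma^{-d_{\mathrm Y}}\sum_iw_i(x)^2\le C\sigma^{-d_{\mathrm Y}}/(1+n_Q).$$

Since $P(Q)\,\mathbb E(1+n_Q)^{-1}\le1/n$, the variance contributes at most $C/(n\sigma^d)$.

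The conditional bias is always bounded. If $n_Q\ge1$, inputs farther than $\sigma\sqrt{6\log n}$ from $x$ have total weight at most $Cn^{-2}$. The squared bias is then at most $C(\sigma^2\log n)^s+Cn^{-4}$. Finally, the empty cubes have expected $P$-mass at most $C\sigma^{-d_{\mathrm X}}/n$. ∎

Part (b) proves the upper bound when $j=1$ or $s\le1$. It remains to treat $r\in\mathcal R_2(s,M)$ with $1<s\le2$, since larger $s$ reduces to $s=2$.

### 5.2 Trimming, Bias Correction, and Calibration

The first lemma is a version of the outlier removal argument of Dunagan and Vempala [4].

**Lemma 4** *Let $\lambda$ be a probability measure, let $\psi$ be a measurable map into $\mathbb R^D$ with $|\psi|^2\le D$, and let $\tau>0$. There is a set $T$ with $\lambda(T)\ge1/2$ on which*

$$\psi^\top\Sigma_T^{-1}\psi\le\Lambda:=2D\log(1+D/\tau),\qquad\text{where }\Sigma_T:=\int\psi\psi^\top\mathrm d\lambda(\cdot|T)+\tau I.$$

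*Proof.* Start with the whole space $T_0$. Put $\Sigma_l=\int_{T_l}\psi\psi^\top\mathrm d\lambda+\tau I$ and $T_{l+1}=\{x\in T_l:\psi^\top\Sigma_l^{-1}\psi\le\Lambda\}$. Concavity of $\log\det$ gives

$$\log\det\Sigma_l-\log\det\Sigma_{l+1}\ge\mathrm{tr}\{\Sigma_l^{-1}(\Sigma_l-\Sigma_{l+1})\}\ge\Lambda\,\lambda(T_l\setminus T_{l+1}).$$

The total decrease is at most $D\log(1+D/\tau)$, so $T=\bigcap_lT_l$ has mass at least $1/2$. The bound on $T$ passes to the limit, and $\Sigma_T\succeq\lim_l\Sigma_l$. ∎

The second lemma explains why order two appears. Ridge regression reproduces a function of kernel norm $B$ with coefficients of size $B/\sqrt\varepsilon$ and a residual of size $B\sqrt\varepsilon$. For a bias with $B\approx\sigma$, the choice $\varepsilon\approx\sigma^2$ leaves bounded coefficients and a residual of order $\sigma^2$.

We need a localized form of this fact, which we obtain by the exponential weighting method of Combes and Thomas [1]. Write $k=k_1$.

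**Lemma 5** *Let $\omega$ be a non-negative compactly supported measure on $\mathbb R^{d_{\mathrm X}}$ with finite mass $\|\omega\|$. Let $L\ge1$ and $\varepsilon>12\|\omega\|e^{-L^2/2}$, and let $f(x)=\{v_0+v^\top(x-u)\}k(x-u)$. The equation*

$$k*(g\omega)+\varepsilon g=f$$

*has a unique continuous solution $g$. For every $|\theta|\le1/L$,*

$$\sup_xe^{\theta^\top(x-u)}|k*(g\omega)(x)|+\sqrt\varepsilon\,\big\|e^{\theta^\top(\cdot-u)}g\big\|_{L_2(\omega)}\le C(|v_0|+|v|).$$

*Proof.* Positive definiteness of $k$ gives a unique solution in $L_2(\omega)$, and the equation extends it to all $x$. We may take $u=0$. Let $\mu=e^{\theta^\top x}g\omega$ and $H=\|e^{\theta^\top x}g\|_{L_2(\omega)}$. Let $\mathcal E=\mathbb E|\widehat\mu(\xi)|^2$, where $\widehat\mu$ is the Fourier transform of $\mu$ and $\xi\sim N(0,I)$.

Since $e^{\theta^\top x}k(x)=e^{|\theta|^2/2}k(x-\theta)$, the equation becomes

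$$e^{|\theta|^2/2}(k*\mu)(x-\theta)+\varepsilon e^{\theta^\top x}g(x)=e^{|\theta|^2/2}(v_0+v^\top x)k(x-\theta).$$

Integrate against $\mu$, using $k(x)=\mathbb Ee^{i\xi^\top x}$. The first term becomes

$$e^{|\theta|^2/2}\,\mathbb E\big[|\widehat\mu(\xi)|^2\cos(\theta^\top\xi)\big].$$

We have $\cos z\ge\frac12-\frac32\mathbf 1\{|z|>1\}$ and $|\widehat\mu|^2\le\|\omega\|H^2$. Also $\Pr(|\theta^\top\xi|>1)\le2e^{-L^2/2}$. So this term is at least $\frac12\mathcal E-\frac\varepsilon2H^2$.

The second term becomes $\varepsilon H^2$. Since $xk(x)=-\nabla k(x)$, the Cauchy–Schwarz inequality in $\xi$ bounds the right-hand side by $C(|v_0|+|v|)\sqrt{\mathcal E}$. Thus

$$\mathcal E+\varepsilon H^2\le C(|v_0|+|v|)^2.$$

Finally, $e^{\theta^\top x}k*(g\omega)(x)=e^{|\theta|^2/2}(k*\mu)(x-\theta)$ and $|k*\mu|\le\sqrt{\mathcal E}$. ∎

The third lemma transfers a measure to the samples by calibration weighting [3].

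**Lemma 6** *Let $z_1,\dots,z_n$ be i.i.d., and let $\nu$ be a probability measure with density $w\le W$ with respect to their law. Let $\Psi$ take values in $\mathbb R^D$, and put $\Sigma=\int\Psi\Psi^\top\mathrm d\nu+\tau I$ with $\tau>0$. Suppose that $\Psi^\top\Sigma^{-1}\Psi\le\Lambda$ on $\{w>0\}$, where $\Lambda\ge1$. With probability at least $1-4D^2\exp\{-cn/(WD^2\Lambda^2)\}$, there are $\beta_i\ge0$, vanishing when $w(z_i)=0$, such that*

$$\Big|\sum_i\beta_i\Psi(z_i)-\int\Psi\,\mathrm d\nu\Big|\le\sqrt\tau.$$

*Proof.* Put $\Phi=\Sigma^{-1/2}\Psi$, and

$$\widehat S=\frac1n\sum_iw(z_i)\Phi(z_i)\Phi(z_i)^\top,\qquad\zeta=\frac1n\sum_iw(z_i)\Phi(z_i)-\int\Phi\,\mathrm d\nu.$$

Note that $\mathbb E\widehat S+\tau\Sigma^{-1}=I$. Bernstein's inequality, applied entrywise, gives $\|\widehat S-\mathbb E\widehat S\|\le1/2$ and $|\zeta|\le1/(2\sqrt\Lambda)$ with the stated probability.

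Then $\gamma=(\widehat S+\tau\Sigma^{-1})^{-1}\zeta$ satisfies $|\gamma|\le\Lambda^{-1/2}$. Hence $\beta_i=w(z_i)\{1-\gamma^\top\Phi(z_i)\}/n$ is non-negative. The error vector equals $\Sigma^{1/2}(\zeta-\widehat S\gamma)=\tau\Sigma^{-1/2}\gamma$, whose norm is at most $\sqrt\tau$. ∎

### 5.3 Existence of Good Coefficients

Let $n$ be large, and put

$$\sigma=n^{-1/(2s+d)},\quad\delta=\sigma^s,\quad\ell=\log n,\quad K=6d+4,\quad\varepsilon=\ell^K\delta,\quad\tau=n^{-20}.$$

Thus $\delta^2=1/(n\sigma^d)$ and $\delta\ge n^{-1/2}$. We show that

$$\mathbb E\min_{\alpha\in[n^{-3},n]^n}\|q_\alpha-r\|_P^2\le C\varepsilon^2.\tag{5}$$

From now on, inputs are measured in units of $\sigma$, so the input kernel is $k$. Partition the input space into unit cubes $Q$, and the output space into cubes $J$ of side $\sigma$.

**Step 1: Consequences of non-negativity.** For fixed $y$, the function $\rho=r(\cdot,y)$ satisfies

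$$|\rho(x)-\rho(u)-\nabla\rho(u)^\top(x-u)|\le C\delta|x-u|^s.\tag{6}$$

Move from $u$ by a distance $\{(\rho(u)+\delta)/\delta\}^{1/s}$ against the gradient, and use $\rho\ge0$ and $s\le2$. This gives the Glaeser-type inequality [6]

$$|\nabla\rho|\le C\sqrt{\delta(\rho+\delta)}.\tag{7}$$

The same holds in the variable $y/\sigma$. So $\sqrt{r+\delta}$ is $C\sqrt\delta$-Lipschitz in $(x,y/\sigma)$. In particular, $r+\delta$ varies by at most a constant factor on each $Q\times J$.

**Step 2: Dividing the input distribution into pieces.** On $Q$, let $\psi$ list the monomials centered at the center of $Q$ with degree at most $\lceil10\ell\rceil$ in each coordinate. Cauchy's estimates on a polydisc of radius two give the following fact, uniformly in $u$.

> (P) The function $k(\cdot-u)$ and each of its first derivatives lie within $Cn^{-10}$ on $Q$ of some $v^\top\psi$ with $|v|\le C$.

Apply Lemma 4 to $P(\cdot|Q)$, then to the normalized remainder, and so on, for at most $\lceil\log_2n\rceil$ rounds. This gives at most $2\ell$ disjoint *pieces* $T\subset\mathcal D_{\mathrm X}$ in each cube. Together the pieces cover all but $1/n$ of the mass of $P$. With $P_T=P(\cdot|T)$, each piece satisfies

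$$\psi^\top\Sigma_T^{-1}\psi\le C\ell^{d_{\mathrm X}+1}\quad\text{on }T.\tag{8}$$

Define a threshold and a weight for each piece:

$$t_T=\max\Big\{\delta,\ \frac{\ell^K}{nP(T)\sigma^{d_{\mathrm Y}}}\Big\},\qquad a_T=\sqrt{\delta/t_T}.$$

Keep only the pieces with $t_T\le c_2$, for a small constant $c_2$. There are at most $C\ell\sigma^{-d_{\mathrm X}}$ pieces, so the mass outside the kept ones is at most $C\ell^{K+1}\delta^2$.

Call a kept piece *heavy* if $t_T=\delta$, and *light* otherwise. For a kept piece, call the pair $(T,J)$ *active* if $\inf_{T\times J}r\ge t_T$. By Step 1, $r$ varies by at most a constant factor on an active pair. On an inactive pair, $r\le Ct_T\le1/2$.

Finally, put $Z=k*\sum_Ta_TP_T$, where sums over $T$ run over kept pieces. Then $Z\ge ca_T$ on $T$.

**Step 3: Removing the first-order bias.** Fix $y\in J$, and write $\rho=r(\cdot,y)$. Define

$$\mu_y=\sum_{(T,J)\text{ active}}a_T\,\rho P_T,\qquad\omega=\sum_{(T,J)\text{ active},\ T\text{ heavy}}\rho P_T.$$

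By Eq.(6), $k*\mu_y-Z\rho=f+\mathcal O(\ell\delta)$ uniformly, where $f=\sum_T\int f_u\,\mathrm dP_T(u)$ and, for $u\in T$,

$$f_u(x)=-a_T\big\{\rho(u)\mathbf 1_{(T,J)\text{ inactive}}+\nabla\rho(u)^\top(x-u)\big\}k(x-u).$$

On an inactive pair, $a_T\rho\le Ca_T\sqrt{t_T\rho}=C\sqrt{\delta\rho}$. Together with Step 1, this bounds the coefficients of $f_u$, for any $x$, by

$$C\sqrt{\delta(\rho(u)+\delta)}\le C\sqrt{\delta(\rho(x)+\delta)}\,(1+|x-u|).$$

Let $g$ solve $k*(g\omega)+\varepsilon g=f$. Since $\|\omega\|\le n$, Lemma 5 applies to each $f_u$ with $L=\ell$. Choose $\theta$ of length $1/\ell$ in the direction of $x-u$, and integrate over $u$. The measure $\sum_TP_T$ has mass at most $2\ell$ per cube. With $\Gamma=\ell^{d_{\mathrm X}+2}$, we obtain for $x\in Q$

$$|f(x)|+|k*(g\omega)(x)|+\sqrt\varepsilon\,\|g\|_{L_2(\omega|_Q)}\le C\Gamma\sqrt{\delta(\rho(x)+\delta)}.\tag{9}$$

In particular, $\varepsilon|g(x)|$ obeys the same bound.

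On a heavy piece with $(T,J)$ active, $\rho\ge\delta$ and $\rho$ varies by a constant factor. There Eq.(9) gives $\|g\|_{L_2(P_T)}\le C\Gamma\ell^{-K/2}$.

We turn this into a uniform bound. The function $g=\{f-k*(g\omega)\}/\varepsilon$ is a superposition of the functions in (P) with total absolute weight at most $Cn^2$. So it lies within $Cn^{-8}$ on $Q$ of some $v^\top\psi$ with $|v|\le Cn^2$. By Eq.(8), $(v^\top\psi)^2\le C\ell^{d_{\mathrm X}+1}v^\top\Sigma_Tv$ on $T$. Therefore

$$\sup_T|g|\le C\ell^{(d_{\mathrm X}+1)/2}\big(\Gamma\ell^{-K/2}+n^{-8}\big)\le\tfrac12.$$

The corrected measure $\mu_y'=\mu_y-g\omega$ thus lies between $\frac12\mu_y$ and $\frac32\mu_y$. It depends continuously on $y$ within each $J$. Its relative error is

$$\Delta(x,y):=\frac{k*\mu_y'(x)}{Z(x)}-r(x,y)=\frac{\varepsilon g(x)+\mathcal O(\ell\delta)}{Z(x)}.$$

For $x$ in a heavy piece, $|\Delta|\le C\varepsilon$. This follows from $|g|\le1/2$ if the pair is active, and from Eq.(9) with $\rho\le C\delta$ if it is not. For $x$ in a light piece $T$, Eq.(9) gives $|\Delta|\le C\Gamma\sqrt\delta/a_T=C\Gamma\sqrt{t_T}$. Also $\Delta=0$ for $y\notin[0,1]^{d_{\mathrm Y}}$.

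**Step 4: The ideal estimate.** Put

$$N^*(x,y')=\int(k*\mu_y')(x)\,\varphi_\sigma(y'-y)\,\mathrm dy,\qquad q^*=N^*\Big/\!\int N^*\,\mathrm dy'.$$

For $u$ in a kept piece, the active cubes carry at least half of the mass of $r(u,\cdot)$. Hence $\int N^*\mathrm dy'\ge Z/4$. Also $N^*\le\frac32MZ$, so $q^*\le6M$ everywhere.

Next, $N^*/Z=\varphi_\sigma*(r+\Delta)$, with convolution in $y$, and its integral is $1+\int\Delta\,\mathrm dy$. By the symmetry of $\varphi_\sigma$ and $s\le2$, we have $\|\varphi_\sigma*r(x,\cdot)-r(x,\cdot)\|_2\le C\delta$. Consequently,

$$\|q^*(\cdot|x)-r(x,\cdot)\|_2\le C\big(\delta+\sup_y|\Delta(x,y)|\big).$$

Summing over the kept pieces gives

$$\sum_T\int_T\|q^*(\cdot|x)-r(x,\cdot)\|_2^2\,\mathrm dP\le C\varepsilon^2+C\Gamma^2\sum_{T\text{ light}}P(T)t_T\le C\varepsilon^2.\tag{10}$$

The last step uses $\sum_{T\text{ light}}P(T)t_T\le C\ell^{K+1}\delta^2$.

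**Step 5: Moving the centers to the samples.** For an active pair, let $\nu$ be the restriction of $\mu_y'(\mathrm du)\,\mathrm dy$ to $T\times J$, normalized to mass one. Its density with respect to $P_T\otimes U_J$ lies between $c$ and $C$. Its density with respect to the law of a sample is therefore at most

$$W=C/\{P(T)\sigma^{d_{\mathrm Y}}t_T\}\le Cn/\ell^K.$$

Let $\Psi(u,y)=\psi(u)\otimes\phi(y)$, where $\phi$ lists the $U_J$-orthonormal Legendre products of degree at most $\lceil10\ell\rceil$ in each coordinate. Then $|\phi|^2\le C\ell^{2d_{\mathrm Y}}$ and $\Sigma\succeq c\,\Sigma_T\otimes I$. So Lemma 6 applies with $D\le C\ell^d$ and $\Lambda=C\ell^{d_{\mathrm X}+1+2d_{\mathrm Y}}$.

By the choice of $K$, each pair fails with probability at most $Ce^{-c\ell^2}$. There are at most $n$ pairs, so all succeed with probability at least $1-n^{-2}$. Since $\Psi$ contains the constant function, the resulting weights for each pair sum to at most two.

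As in (P), for any $(x,y')$ the function $\sigma^{d_{\mathrm Y}}k(x-u)\varphi_\sigma(y'-y)$ lies within $Cn^{-10}$ on $T\times J$ of some $v^\top\Psi$ with $|v|\le C$. Multiply the weights for each pair by its original mass, and add over the pairs. The total original mass is at most $C\ell\sigma^{-d_{\mathrm X}}$. We obtain $\beta\in[0,n/2]^n$ with

$$\sup|N_\beta-N^*|\le Cn^{-9}.$$

All output centers lie in $[0,1]^{d_{\mathrm Y}}$, so the Gaussian tails outside $[-1,2]^{d_{\mathrm Y}}$ are negligible. The same bound therefore holds in $L_1(\mathrm dy)$ and $L_2(\mathrm dy)$, uniformly in $x$.

**Step 6: The remaining inputs.** Set $\alpha_i=\beta_i+n^{-3}$. Let $\mathcal G$ be the union of the cubes $Q$ that contain a sample input. On $\mathcal G$, the normalizer of $N_\alpha$ is at least $cn^{-3}$.

Every mixture of the $\varphi_\sigma(\cdot-y)$ has squared $L_2$ norm at most $C\sigma^{-d_{\mathrm Y}}\le Cn$. Hence, on $\mathcal G$, the density $q_\alpha(\cdot|x)$ lies within $Cn^{-5}$ in $L_2$ of the normalization of $N^*+n^{-3}N_{\mathbf 1}$. That normalization is a convex combination of $q^*$ and $q_{\mathbf 1}$. We distinguish three regions.

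- On the kept pieces within $\mathcal G$, we have $Z\ge c\sqrt\delta$, so the weight of $q_{\mathbf 1}$ is at most $Cn^{-7/4}$. Eq.(10) bounds the contribution by $C\varepsilon^2$.
- The rest of $\mathcal G$ lies in a fixed set of mass at most $C\ell^{K+1}\delta^2$. There we use $q^*\le6M$ and Lemma 3(b) with smoothness one. The expected contribution is at most $C\ell^{K+1}\delta^2$.
- The complement of $\mathcal G$ has expected mass at most $C\sigma^{-d_{\mathrm X}}/n$. It contributes at most $C/(n\sigma^d)=C\delta^2$.

The failure event in Step 5 contributes at most $C/n$. This proves Eq.(5).

### 5.4 Choosing the Coefficients from Data

Split the data into three equal parts, and rename their common size $n$. The first part supplies the centers and $\mathcal G$.

The second part supplies $\widetilde r$ from Lemma 3(a). On each $Q$, replace $\widetilde r$ by its first-order Taylor polynomial in $x$, which changes it by $\mathcal O(\delta)$. Define

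$$\mathcal L_\alpha(x)=\mathbf 1_{\mathcal G}(x)\,\|q_\alpha(\cdot|x)-\widetilde r(x,\cdot)\|_2^2\ \le\ C\sigma^{-d_{\mathrm Y}}.$$

Let $\widehat\alpha$ minimize the mean of $\mathcal L_\alpha$ over the inputs of the third part, subject to $\alpha\in[n^{-3},n]^n$.

On each cube, $\mathcal L_\alpha$ depends on $\alpha$ only through three functions of $x$:

$$\int N_\alpha\,\mathrm dy,\qquad\int N_\alpha^2\,\mathrm dy,\qquad\int N_\alpha\widetilde r\,\mathrm dy.$$

They extend to entire functions bounded by $n^C$ on the polydisc of radius two. On $\mathcal G$, the first is at least $cn^{-3}$. So $\mathcal L_\alpha$ is determined to accuracy $1/n$ by $\mathcal O(\ell^{d_{\mathrm X}})$ Taylor coefficients per cube, each rounded to one of $n^C$ values. The family $\{\mathcal L_\alpha\}$ thus has a uniform $1/n$-cover of log-cardinality at most $C\sigma^{-d_{\mathrm X}}\ell^{d_{\mathrm X}+1}$.

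Condition on the first two parts. Multiplicative Chernoff bounds and a union bound give, with probability at least $1-n^{-2}$,

$$\int\mathcal L_{\widehat\alpha}\,\mathrm dP\le4\min_\alpha\int\mathcal L_\alpha\,\mathrm dP+\frac{C\ell^{d_{\mathrm X}+1}}{n\sigma^d}.$$

Combine this with Eq.(5), Lemma 3(a), and the bound for the complement of $\mathcal G$ in Step 6. We obtain

$$\mathbb E\|q_{\widehat\alpha}-r\|_P^2\le C\varepsilon^2=C(\log n)^{2K}n^{-2s/(2s+d)}.$$

This completes the proof of Theorem 2. ∎

## 6 Conclusions and Outlook

We determined, up to logarithmic factors, the best worst-case rate of the kernel model used by LS-CDE when the input distribution is arbitrary. The model exploits exactly two derivatives if the conditional density extends non-negatively, and exactly one if no such extension is assumed. A single smooth distribution already exhibits the second-order limit. For guarantees of higher order, one must either restrict the distributions or change the model.

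Our lower bounds use input densities that are not uniformly bounded, and conditional densities that vanish on open sets. It would be useful to know the exact rates when either feature is excluded. Independently tuned input and output widths, and a separate width for each kernel, are also outside our analysis.

Finally, the upper bound concerns what the model can achieve. Whether the analytic LS-CDE solution, or another comparably cheap fitting rule, attains second order for every input distribution remains open.
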